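# The Price of Connectedness for Bayes FCR-Controlling Intervals after Benjamini–Hochberg Selection in the Sparse Normal-Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a prior that mixes the point zero with a normal distribution, Zhao (2009) controls the Bayes false coverage rate (FCR) with sets of bounded length. Many of these sets consist of an interval and the isolated point zero. In this paper, I find how short the sets can be if they must be connected. The noise variance is one, the slab variance $\tau^2$ is fixed, signals are sparse, and selection is by the Benjamini–Hochberg procedure. Suppose the selection level and the FCR level both equal $q<1/2$, and the non-null proportion among $p$ means is $p^{-a}$ with $0<a<M=\tau^2/(1+\tau^2)$. Then the shortest average length is $(2+o(1))\sqrt{M\log\log p}$ if $\tau^2\le 1/q-2$, and it is bounded otherwise. For general selection levels there are three regimes, and I obtain exact constants in the two unbounded ones when discoveries are numerous enough. The bounds are attained by empirical Bayes intervals that control the Bayes FCR for every $p$ and all hyper-parameters. For $\tau^2>1$, I also find the order of the price of connectedness however slowly the number of discoveries diverges.

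**Keywords:** Empirical Bayes, False Coverage Rate, Lower Bound, Spike and Slab.

## 1. Introduction

Interval estimation for selected parameters has a special difficulty when most parameters are exactly zero. An observation just above the selection threshold may be a null with a large error, or it may be a signal far from zero. Its posterior then has two widely separated parts. An interval must either give up one part or cross the gap between them.

Benjamini and Yekutieli (2005) introduced the FCR and controlled it by widening the usual intervals. Their length diverges as the selected fraction goes to zero. Zhao and Hwang (2012) averaged the FCR over a normal prior and obtained much shorter intervals by shrinkage. For the normal-mixture prior, Qiu and Hwang (2007) attached the point zero to a shrinkage interval when needed, and so obtained simultaneous coverage. Zhao (2009) derived sets of this form from a loss function and tuned them to control the Bayes FCR. Their Lebesgue measure stays bounded however sparse the signals are, but this measure does not count the gap.

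Later work on selected sparse means includes Zhao and Sarkar (2015) and Woody, Padilla and Scott (2022). Kim and Sen (2026) estimate optimal marginal coverage sets, which are posterior level sets and need not be connected. Campbell and Gustafson (2024) discuss the difficulty that a posterior atom causes for credible intervals. I know of no earlier result on the optimal length of connected FCR-controlling intervals under the mixture prior.

In this paper, I show that this length is governed by one number: the error rate $\rho$ of the Bayes classifier of nulls and signals *among the selected populations*. Let $\pi_1\to0$ be the non-null proportion, and suppose the number of discoveries grows faster than $\log(1/\pi_1)$. The optimal length is then of order
$$1,\qquad \sqrt{\log\log(1/\pi_1)},\qquad \sqrt{\log(1/\pi_1)}$$
according as $\rho<q$, $\rho=q$ or $\rho>q$.

The middle case is the customary one. If selection and coverage both use the 5% level, as in Zhao's simulations, it holds for every $\tau^2\le18$. Bounded length is then impossible for connected intervals, even with a known prior. On the other hand, filling the gaps in Zhao's sets is suboptimal by an unbounded factor.

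Section 2 gives the model. Section 3 gives the optimal length. Section 4 constructs the empirical Bayes intervals and treats the case of few discoveries. Section 5 compares them with existing procedures. All proofs are in the Supplementary Materials.

## 2. Normal-Mixture Model and Selection

### 2.1. Model Assumption

The pairs $(\theta_i,X_i)$, $i=1,\dots,p$, are independent, with
$$X_i\mid\theta_i\sim N(\theta_i,1),\qquad \theta_i\sim\pi_0\delta_0+\pi_1N(0,\tau^2),\qquad \pi_0=1-\pi_1. \tag{1}$$
Write $\eta=(\pi_1,\tau^2)\in[0,1]\times(0,\infty)$, $M=\tau^2/(1+\tau^2)$ and $\kappa=1-M$. The posterior of $\theta_i$ gives mass $\ell_\eta(X_i)$ to zero and the remaining mass to $N(MX_i,M)$.

Let $\bar\Phi=1-\Phi$ and $\bar\Phi(z_u)=u$. The procedure of Benjamini and Hochberg (1995), abbreviated B-H, is applied at level $\alpha$ to $P_i=2\bar\Phi(|X_i|)$. It selects
$$\mathcal R=\{i:P_i\le R\alpha/p\},\qquad R=\max\{r\ge0:\#\{i:P_i\le r\alpha/p\}\ge r\}.$$
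When $R\ge1$, put $T=z_{R\alpha/2p}$ and $U_i=pP_i/(R\alpha)$. For any quantities $g_i$, define the selected average
$$\langle g\rangle_\eta=E_\eta\Big[\frac1{R\vee1}\sum_{i\in\mathcal R}g_i\Big].$$

A procedure reports sets $CI_i$, which may depend on all the data and on an independent randomization. Its Bayes FCR and average length are
$$FCR_\eta=\langle 1\{\theta\notin CI\}\rangle_\eta,\qquad Len_\eta=\langle|CI|\rangle_\eta,$$
where $|\cdot|$ is Lebesgue measure. Call the procedure *honest* if $FCR_{\eta'}\le q$ for every $\eta'$. I consider three infima of $Len_\eta$:

* $L^{or}$, over connected procedures with $FCR_\eta\le q$ at the true $\eta$;
* $L^{int}$, over honest connected procedures;
* $L^{set}$, over all honest procedures.

Clearly $L^{int}\ge\max(L^{or},L^{set})$. A procedure that controls the frequentist FCR is honest, so the lower bounds below also apply to its prior-averaged length.

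### 2.2. The Selected Populations

Put $\omega=\kappa(1-\alpha)/\alpha$. For small $\pi_1$, define $t>0$ and $n$ by
$$\frac{\pi_1}{\pi_0}\sqrt\kappa\,e^{Mt^2/2}=\omega,\qquad n=\frac{2p\bar\Phi(t)}{\alpha}. \tag{2}$$
These are the typical values of $T$ and $R$. They satisfy $t^2=(2/M)\log(1/\pi_1)+O(1)$ and $n\asymp p\pi_1^{1/M}/t$. The asymptotic setting is the following.

**(A)** *The levels $\alpha,q\in(0,1/2)$ and the variance $\tau^2>0$ are fixed. As $p\to\infty$, $\pi_1\to0$ and $n\to\infty$.*

In terms of $Y_i=(X_i^2-t^2)/2$, the posterior null probability is exactly $\ell(Y_i)$, where
$$\ell(y)=(1+\omega e^{My})^{-1}.$$
Lemma A.2 shows that the selected $Y_i$ behave like a variable $Y^*$ with density
$$f(y)=\alpha e^{-y}+(1-\alpha)\kappa e^{-\kappa y},\qquad y>0.$$
The two terms come from the nulls and the signals. Let $m=\min(\ell,1-\ell)$ and
$$\rho=E\,m(Y^*)=\int_0^\infty\min\{\alpha e^{-y},(1-\alpha)\kappa e^{-\kappa y}\}\,dy,\qquad w=P\{\ell(Y^*)<1/2\}. \tag{3}$$

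The condition $\omega\ge1$ is equivalent to $\tau^2\le1/\alpha-2$. Under it, $\rho=\alpha$ and $w=1$. Otherwise
$$\rho=\alpha\omega^{1/M}+(1-\alpha)(1-\omega^{\kappa/M})<\alpha.$$
At $\omega=1$ the threshold $t$ is that of the Bayes classifier. The relation between B-H and Bayes classification was studied by Bogdan et al. (2011) and Neuvial and Roquain (2012).

The law of $m(Y^*)$ is continuous, and its support is an interval starting at zero. Hence, when $\rho>q$, there is a unique $k$ with $E[m(Y^*)1\{m(Y^*)\le k\}]=q$. Define
$$b=P\{m(Y^*)>k\}.$$
For $\omega\ge1$ this equals $\alpha-q+(1-\alpha)\{1-(q/\alpha)^\kappa\}$.

## 3. Shortest Connected Interval

### 3.1. Three Regimes

**Theorem 3.1** *Assume (A), and let $L$ be either $L^{or}$ or $L^{int}$.*

*(i) If $\rho<q$ and $n/t^2\to\infty$, then $L\asymp1$.*

*(ii) If $\rho=q$ and $n/t^2\to\infty$, then $L\sim2w\sqrt{M\log\log(1/\pi_1)}$.*

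*(iii) If $\rho>q$, then $L\sim b\sqrt{2M\log(1/\pi_1)}$.*

If $\pi_1=p^{-a}$ with $0<a<M$, then $n$ grows as a power of $p$. The evaluation of (3) therefore gives the following.

**Corollary 3.1** *Fix $\alpha=q<1/2$, $\tau^2>0$ and $0<a<M$, and let $\pi_1=p^{-a}$. If $\tau^2\le1/q-2$, both $L^{or}$ and $L^{int}$ equal $(2+o(1))\sqrt{M\log\log p}$. If $\tau^2>1/q-2$, both are bounded.*

Intuitively, a short interval must choose between zero and the slab, and these choices cost at least $\rho$ in FCR. When $\rho=q$, nothing is left to pay for errors within the slab. Crossing the gap for a fraction $\lambda$ of the selected populations releases FCR of order $\lambda$, at a length cost of order $\lambda t$. The slab intervals then need length about $2\sqrt{2M\log(1/\lambda)}$. The balance is near $\lambda=1/t$.

### 3.2. A Simple Interval When $\alpha=q$

If the slab is known, this balance can be reached without knowing $\pi_1$. The construction also works for other slabs.

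**Proposition 3.1** *Let $\alpha=q$, and replace $N(0,\tau^2)$ in (1) by any symmetric log-concave density. Fix $0<\lambda\le1/2$. For $i\in\mathcal R$, take the equal-tailed $1-\lambda q$ interval of the posterior under the slab. Extend it to reach zero if $U_i>1-\lambda$. Then, for every $p$ and $\pi_1$,*
$$FCR\le q,\qquad Len\le2z_{\lambda q/2}+\lambda z_{q/4p}.$$
*For the normal slab, the first term of the length bound may be multiplied by $\sqrt M$.*

Take $\lambda=(\log p)^{-1/2}$, and compare with Corollary 3.1 at $\tau^2=1/q-2$. For $\alpha=q<1/2$, the supremum of $L^{or}/\sqrt{\log\log p}$ over all $\pi_1$ and all symmetric log-concave slabs then lies asymptotically between $2\sqrt{(1-2q)/(1-q)}$ and $2$. At $q=0.05$, a normal slab is thus asymptotically within 3% of least favorable in this class.

## 4. Empirical Bayes Approach

I protect against every hyper-parameter in a confidence region. This device follows Berger and Boos (1994) and the $F$-localization of Ignatiadis and Wager (2022).

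Suppose $R\ge1$. Let $F_\eta$ be the distribution function of $P_i$, and put
$$H_\eta(u)=F_\eta(uR\alpha/p)/F_\eta(R\alpha/p),\qquad 0\le u\le 1.$$
Let $\hat H$ be the empirical distribution function of the selected $U_i$. Choose $\delta\in(0,q/4]$, which may depend on the data through $R$. The default choice is
$$\delta=\tfrac q4\min\{1,\ T^{-1}+R^{-1/2}\}. \tag{4}$$

**Step 1.** Form the region
$$\mathcal E=\Big\{\eta':\|\hat H-H_{\eta'}\|_\infty\le\sqrt{\log(2/\delta)/(2R)}\Big\}.$$
If it is empty, report $\{0\}$ for every selected index. Otherwise, let $\ell_i^+$ and $\ell_i^-$ be the supremum and infimum of $\ell_{\eta'}(X_i)$ over $\mathcal E$. Put $\hat m_i=\min(\ell_i^+,1-\ell_i^-)$.

**Step 2.** Place selected indices in a set $\mathcal B$, in decreasing order of $\hat m_i$, using as few as are needed for
$$s=R^{-1}\sum_{i\in\mathcal R\setminus\mathcal B}\hat m_i\le q-2\delta.$$
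Put $\beta=q-\delta-s$, so that $\beta\ge\delta$.

**Step 3.** Let $J_i$ be the smallest closed interval containing $M'X_i\pm\sqrt{M'}z_{\beta/2}$ for all $\eta'\in\mathcal E$. Report
$$CI_i^{EB}=\begin{cases}\text{the convex hull of }J_i\cup\{0\}&\text{if }i\in\mathcal B,\\ J_i&\text{if }i\notin\mathcal B\text{ and }\ell_i^+\le1-\ell_i^-,\\ \{0\}&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 4.1** *For every $p$ and $\eta$, the intervals (5) have Bayes FCR at most $q$, even conditionally on $R$. With the choice (4), they attain the lengths in Theorem 3.1(ii) and (iii) under the conditions stated there. In case (i), their average length is bounded if $n\ge t^2\log t$.*

When discoveries are few, the uncertainty about $M$ matters, because the center $MX_i$ magnifies it by a factor of about $t$. Put
$$\epsilon=t^{-1}+n^{-1/2},\qquad\text{so that}\qquad \epsilon^{-2}\asymp\min\{n,\log(1/\pi_1)\}.$$

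**Theorem 4.2** *Assume (A) and $\tau^2>1$. Then $L^{set}\asymp t\epsilon=1+t/\sqrt n$, and*
$$\frac{L^{int}}{L^{set}}\asymp\begin{cases}1&\text{if }\rho<q,\\ \sqrt{\log(1/\epsilon)}&\text{if }\rho=q,\\ 1/\epsilon&\text{if }\rho>q.\end{cases}$$

No rate of growth is required of $n$. The condition $\tau^2>1$ ensures that the information about $M$ is concentrated near the selection threshold. The same variance boundary appears in the detection problem of Cai, Jeng and Jin (2011).

## 5. Comparison with Existing Procedures

With known hyper-parameters, Zhao (2009) starts from the interval $MX_i\pm\{M(z_{q/2}^2-\log M)\}^{1/2}$. Zero is included if $\ell(Y_i)\ge k_2$ and excluded otherwise, where
$$k_2=\max\{u:\langle\ell\cdot(1\{\ell<u\}-q)\rangle_\eta\le0\}.$$

**Proposition 5.1** *Assume (A). The expected fraction of these sets that contain zero as an isolated point tends to*
$$b_Z=\alpha(1-q)+(1-\alpha)(1-q^\kappa).$$
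*Their convex hulls have average length $(b_Z+o(1))Mt$. The Benjamini–Yekutieli intervals $X_i\pm z_{Rq/2p}$ have average length $(2+o(1))t$.*

For $\alpha=q=0.05$ and $\tau^2=3$, $b_Z$ is about 0.55. In the setting of Corollary 3.1 with $\tau^2\le1/q-2$, the comparison is as follows.

| Procedure | Connected | Asymptotic average length |
|---|---|---|
| Benjamini–Yekutieli | yes | $2\sqrt{(2a/M)\log p}$ |
| Convex hull of Zhao's set | yes | $b_Z\sqrt{2aM\log p}$ |
| Intervals (5), optimal | yes | $2\sqrt{M\log\log p}$ |
| Zhao's set | no | $2\sqrt{M(z_{q/2}^2-\log M)}$ |

## 6. Discussion

In the sparse setting of Corollary 3.1 with $\tau^2\le 1/q-2$, the bounded length of Zhao's construction depends on its being disconnected. The unavoidable cost of connectedness nevertheless grows only as $\sqrt{\log\log p}$, because it suffices to cross the gap for a vanishing fraction of the discoveries.

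Several questions remain. I have not found the constants in Theorem 3.1(i) or Theorem 4.2. When $\tau^2\le1$, $\rho\le q$ and $n=o(t^2)$, the upper bounds still hold but I do not prove matching lower bounds. The optimality statements are asymptotic, and they assume a known, common noise variance.

## Supplementary Materials

### A.1. Proofs of the Results

The letters $c,C$ denote positive constants that do not depend on $p$. Under (A), statements are for sufficiently large $p$. The constants in Lemmas A.2 and A.3 are uniform for $M$ in compact subsets of $(0,1)$.

The normal hazard $h=\phi/\bar\Phi$ satisfies $x<h(x)<x+1/x$ for $x>0$. Therefore
$$\Big|\frac{\sqrt\kappa\,h(\sqrt\kappa x)}{h(x)}-\kappa\Big|\le x^{-2}\qquad\text{for all }x>0,\ 0<\kappa<1. \tag{A.1}$$

**Lemma A.1** *For any prior, the distribution function $F$ of $P_i$ is concave. Given $\mathcal R\ne\emptyset$, the selected pairs $(\theta_i,X_i)$ are independent, each with the original law conditioned on $|X_i|\ge T$.*

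**Proof.** The density of $P_i$ at $2\bar\Phi(x)$ is $E[\cosh(\theta x)e^{-\theta^2/2}]$, which is nondecreasing in $x>0$. This gives concavity.

For a set $A$ of size $r$, the event $\{\mathcal R=A\}$ is the intersection of $\{P_i\le r\alpha/p,\ i\in A\}$ with
$$\big\{r+\#\{i\notin A:P_i\le j\alpha/p\}<j\text{ for all }r<j\le p\big\}.$$
The second event involves only coordinates outside $A$. ∎

**Lemma A.2** *Assume (A), and let $G=\{n/e\le R\le en\}$. Then $P(G^c)\le C/n$. Uniformly over measurable $g:\mathbb R\to[0,1]$,*
$$E\Big[1_G\Big|\frac1R\sum_{i\in\mathcal R}g(Y_i)-Eg(Y^*)\Big|\Big]\le C\epsilon,\qquad|\langle g(Y)\rangle-Eg(Y^*)|\le C\epsilon. \tag{A.2}$$
*Moreover,*
$$\big\langle1_G\,\big||X|-t\big|\big\rangle\le C/t,\qquad\langle1_{G^c}(1+|X|)\rangle=o(t\epsilon). \tag{A.3}$$

**Proof.** Let $S(u)=\#\{i:P_i\le u\}$ and $\mu(r)=pF(r\alpha/p)$ for real $r>0$. Take $r=ne^v$ with $|v|\le1$, and put $x=z_{r\alpha/2p}$ and $y=(x^2-t^2)/2$. Since $-v=\int_t^xh$, we have $|y|\le|v|$ and $y=-v+O(t^{-2})$. By (2) and (A.1),
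$$\frac{\mu(r)}r=\alpha\pi_0\Big\{1+\omega e^{My}\frac{h(x)}{\sqrt\kappa h(\sqrt\kappa x)}\Big\}=\alpha+(1-\alpha)e^{-Mv}+O(t^{-2}).$$
Thus, for $Ct^{-2}\le|v|\le1$, the difference $r-\mu(r)$ has the sign of $v$ and magnitude at least $cn|v|$.

If $S(r\alpha/p)\ge r$, then $R\ge r$. So for negative $v$ in this range, Chebyshev's inequality gives $P(R<r)\le\mu(r)/\{\mu(r)-r\}^2$.

For positive $v$, use the fact that $S(u)/\{pF(u)\}$ is a reverse martingale with mean one and variance at most $1/\{pF(u)\}$. If $R\ge r$, its value at $u=R\alpha/p$ is $R/\mu(R)\ge r/\mu(r)$, by concavity. Doob's inequality gives $P(R\ge r)\le\mu(r)/\{r-\mu(r)\}^2$.

It follows that $P\{|\log(R/n)|>v\}\le C/(nv^2)$ for $Ct^{-2}\le v\le1$. Taking $v=1$ bounds $P(G^c)$. Integrating over $v$ gives $E[1_G|\log(R/n)|]\le C\epsilon$.

On $G$, the number $y_T=(T^2-t^2)/2$ satisfies $|y_T|\le|\log(R/n)|\le1$. Given $\mathcal R$, the selected $Y_i$ are independent with density proportional to
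$$f(y)(1+2y/t^2)^{-1/2}1\{y\ge y_T\}, \tag{A.4}$$
where the formula for $f$ is extended to negative $y$. This law is within $C(|y_T|+t^{-2})$ of that of $Y^*$ in total variation. The sample average of $g(Y_i)$ has conditional variance at most $1/R$. This proves (A.2).

The law (A.4) has a bounded first absolute moment, and $||X_i|-t|\le2|Y_i|/t$. This proves the first part of (A.3). Whenever $R\ge1$, we have $T^2\le t^2+2\log n$, and the conditional mean of a selected $|X_i|$ is at most $T+C$. The second expression in (A.3) is therefore at most $C(t+\sqrt{\log n})/n=o(t\epsilon)$. ∎

The next lemma contains the basic constraint on a connected procedure. Let $e_i$ be the mass that $N(MX_i,M)$ puts outside $CI_i$.

**Lemma A.3** *Assume (A) and fix $0<\gamma<1$. For a connected procedure, put $B_i=1\{|CI_i|\ge(1-\gamma)Mt\}$. Then*
$$FCR_\eta\ge\rho-\langle mB\rangle+\langle(1-2\ell)_+\,e\rangle-C_\gamma\epsilon. \tag{A.5}$$

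**Proof.** Write $\ell_i=\ell(Y_i)$ and $m_i=m(Y_i)$. The posterior non-coverage probability is
$$r_i=\ell_i1\{0\notin CI_i\}+(1-\ell_i)e_i.$$
Suppose $|X_i|\ge t$. There are three cases.

* If $0\notin CI_i$, then $r_i\ge m_i+(1-2\ell_i)_+e_i$.
* If $B_i=1$, then $r_i\ge(1-2\ell_i)_+e_i$.
* If $0\in CI_i$ and $B_i=0$, connectedness places $CI_i$ within distance $(1-\gamma)Mt$ of zero. Hence $e_i\ge1-\bar\Phi(\gamma\sqrt Mt)$.

Since $1-\ell_i=m_i+(1-2\ell_i)_+$, every case gives
$$r_i\ge m_i(1-B_i)+(1-2\ell_i)_+e_i-\bar\Phi(\gamma\sqrt Mt).$$
The right side is at most one. By (A.2), $\langle1\{|X|<t\}\rangle\le C\epsilon$ and $|\langle m\rangle-\rho|\le C\epsilon$. Averaging gives (A.5). ∎

**Proof of Theorem 3.1.** The upper bounds for $L^{int}$ are proved together with Theorem 4.1. For the lower bounds, take any connected procedure with $FCR_\eta\le q$.

*(i)* We have $q\ge\langle(1-\ell)e\rangle\ge\langle1-\ell\rangle-\langle1-e\rangle$. Thus
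$$\langle1-e\rangle\ge1-\alpha-q-o(1)\ge c. \tag{A.6}$$
Since $1-e_i\le|CI_i|/\sqrt{2\pi M}$, it follows that $Len_\eta\ge c$. This argument uses neither connectedness nor the value of $\rho$.

*(ii)* I prove, under (A) and $\rho=q$ alone, that
$$L^{or}\ge(1-o(1))\,2w\sqrt{2M\log(1/\epsilon)}. \tag{A.7}$$
We may assume $Len_\eta\le3\sqrt{\log(1/\epsilon)}$. Lemma A.3 with $\gamma=1/2$ and Markov's inequality give
$$\langle(1-2\ell)_+e\rangle\le C(\epsilon+Len_\eta/t)\le C\epsilon\sqrt{\log(1/\epsilon)}.$$

Fix $0<\nu<1/2$, and call $CI_i$ short if $|CI_i|\le2\sqrt{2M(1-\nu)\log(1/\epsilon)}$. A short interval has
$$e_i\ge2\bar\Phi\big(\sqrt{2(1-\nu)\log(1/\epsilon)}\big)\ge\epsilon^{1-\nu/2}.$$
Consequently $\langle1\{\ell\le1/2-\nu,\ CI\text{ short}\}\rangle\to0$. By (A.2), the expected fraction of intervals that are not short is at least $P\{\ell(Y^*)\le1/2-\nu\}-o(1)$. Letting $\nu\downarrow0$ proves (A.7). If $n/t^2\to\infty$, then $2\log(1/\epsilon)\sim\log\log(1/\pi_1)$.

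*(iii)* Lemma A.3 gives $\langle mB\rangle\ge\rho-q-o(1)$. Also $mB\le kB+(m-k)_+$, and $E(m(Y^*)-k)_+=\rho-q-kb$. Hence $\langle B\rangle\ge b-o(1)$, and
$$Len_\eta\ge(1-\gamma)(b-o(1))Mt.$$
Let $\gamma\downarrow0$ and use $Mt\sim\sqrt{2M\log(1/\pi_1)}$. ∎

**Proof of Proposition 3.1.** For independent $p$-values, the expected fraction of nulls among the B-H discoveries is at most $q$ (Benjamini and Hochberg 1995). By Lemma A.1, $U_i$ is uniform for a selected null, given $\mathcal R$. Missed nulls therefore contribute at most $(1-\lambda)q$ to the FCR. Conditioning on the data shows that missed signals contribute at most $\lambda q$.

Under the slab, the posterior density is $\phi(\theta-X_i)$ times a log-concave function. By the contraction theorem of Caffarelli (2000), such a law is the image of $N(0,1)$ under an increasing 1-Lipschitz map. The equal-tailed interval thus has length at most $2z_{\lambda q/2}$. For the normal slab its length is $2\sqrt Mz_{\lambda q/2}$.

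The slab is symmetric and unimodal, so reflection about $0$ and about $X_i$ shows that the posterior median lies between these two points. An extension therefore adds at most $|X_i|$. It occurs only if $P_i>q/(2p)$, in which case $|X_i|\le z_{q/4p}$. By concavity of $F$, its conditional probability given $\mathcal R$ is at most $\lambda$. ∎

**Proof of Theorem 4.1.** I first show that $H_\eta$ determines the posterior stably.

**Lemma A.4** *Assume (A). On $G$, for every $\eta'$,*
$$|M'-M|+\sup_{|x|\ge T}|\ell_{\eta'}(x)-\ell_\eta(x)|\le C\big(\|H_{\eta'}-H_\eta\|_\infty+t^{-2}\big).$$

**Proof.** Denote the quantity in parentheses by $d$. The left side is at most two, so we may assume that $d$ is small.

Let $A'=P_{\eta'}(\theta\ne0\mid|X|\ge T)$, with $T$ held fixed. Then $H_{\eta'}(u)=(1-A')u+A'\Gamma'(u)$, where $\Gamma'$ is the distribution function of $U_i$ for a selected signal. Integrating the two hazards in (A.1) gives
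$$u^{\kappa'+T^{-2}}\le\Gamma'(u)\le u^{\kappa'-T^{-2}}.$$
With $v'=2^{-\kappa'}$, it follows uniformly in $\eta'$ that
$$H_{\eta'}(\tfrac12)-\tfrac12=A'(v'-\tfrac12)+O(t^{-2}),\qquad H_{\eta'}(\tfrac14)-\tfrac14=A'(v'-\tfrac12)(v'+\tfrac12)+O(t^{-2}).$$
At the true $\eta$, we have $v-\frac12\ge c$, and (A.4) gives $c\le A\le1-c$. The ratio of the two equations gives $|\kappa'-\kappa|\le Cd$. The first equation then gives $|A'-A|\le Cd$.

With $u=(x^2-T^2)/2\ge0$, the posterior log odds are
$$\log\frac{1-\ell_{\eta'}(x)}{\ell_{\eta'}(x)}=\log\frac{A'}{1-A'}+\log\frac{\sqrt{\kappa'}h(\sqrt{\kappa'}T)}{h(T)}+M'u.$$
For $\eta$ and $\eta'$, the intercepts are bounded and the slopes are at least $M/2$. By (A.1), corresponding coefficients differ by $O(d)$. The mean value theorem bounds the difference of the null probabilities by $Cd(1+u)e^{-Mu/2}\le Cd$. ∎

*Coverage.* For $r$ independent observations, the empirical distribution function differs from the true one by more than $x$ in supremum norm with probability at most $2e^{-2rx^2}$ (Massart 1990). By Lemma A.1, $P_\eta(\eta\notin\mathcal E\mid R)\le\delta$.

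When $\eta\in\mathcal E$, the posterior non-coverage probability is at most $\beta$ for $i\in\mathcal B$, and at most $\hat m_i+\beta$ otherwise. Its average is at most $s+\beta=q-\delta$. Adding $\delta$ proves conditional FCR control.

*A general length bound.* Assume (A), and let $\delta$ be either (4) or a constant. Put
$$\zeta=\min\Big\{1,\ \sqrt{\log(2/\delta)/(2R)}+\|\hat H-H_\eta\|_\infty+t^{-2}\Big\}.$$
Under (4), $\delta\asymp\epsilon$ on $G$. Massart's inequality therefore gives
$$E[1_G\zeta]\le\begin{cases}C\{\sqrt{\log(1/\epsilon)/n}+t^{-2}\}&\text{under (4)},\\ C\epsilon&\text{for constant }\delta.\end{cases} \tag{A.8}$$
Both bounds tend to zero.

An empty $\mathcal E$ contributes no length. Let $E_*$ denote expectation restricted to $G\cap\{\mathcal E\ne\emptyset\}$. On this event, Lemma A.4 gives $|M'-M|\le C\zeta$ throughout $\mathcal E$, and $|\ell_i^\pm-\ell(Y_i)|\le C\zeta$. This holds whether or not $\eta\in\mathcal E$. Hence
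$$|J_i|\le2\sqrt Mz_{\beta/2}+C\zeta(|X_i|+z_{\beta/2}),$$
and reaching zero adds at most $(M+C\zeta)|X_i|$.

Since $z_{\beta/2}\le\sqrt{2\log(1/\delta)}\le C(1+T)$, every reported length is also at most $C(1+|X_i|)$, on or off $G$. Let $\bar B=\#\mathcal B/R$, and let $\bar W$ be the fraction of selected indices in the first two lines of (5). By (A.3),
$$Len_\eta\le E_*\big[2\sqrt Mz_{\beta/2}\bar W+Mt\bar B+Ct\zeta\big]+o(t\epsilon). \tag{A.9}$$

Let $\bar m$ be the average of the selected $\hat m_i$. Removing the $j$ largest leaves $s\le(1-j/R)\bar m$. Since $q-2\delta\ge q/2$, this and (A.2) give
$$\bar B\le\frac2q(\bar m-q+2\delta)_++\frac1R,\qquad E_*|\bar m-\rho|\le C(\epsilon+E_*\zeta). \tag{A.10}$$

*The case $\rho<q$.* Take the constant $\delta=(q-\rho)/4$. The resulting procedure is still honest. Now $z_{\beta/2}\le C$, and (A.8)–(A.10) give
$$L^{int}\le Ct\epsilon. \tag{A.11}$$
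This is the upper bound in Theorem 3.1(i).

Suppose instead that (4) is used and $n\ge t^2\log t$. Then $E_*\zeta$, $E_*|\bar m-\rho|$ and $E_*\bar B$ are all $O(1/t)$. Since $\beta\ge q-\delta-\bar m$, Markov's inequality gives $E_*1\{\beta<(q-\rho)/2\}=O(1/t)$. On that exceptional event, $z_{\beta/2}\le C\sqrt{\log t}$. So (A.9) is bounded.

*The case $\rho=q$.* Use (4). By (A.10), $E_*\bar B\le C(\epsilon+E_*\zeta)\to0$. The second line of (5) requires $\ell(Y_i)\le1/2+C\zeta$, so (A.2) gives $E_*\bar W\le w+o(1)$. Therefore
$$Len_\eta\le(2w+o(1))\sqrt{2M\log(1/\epsilon)}+Ct\epsilon+Ct\sqrt{\log(1/\epsilon)/n}. \tag{A.12}$$
If $n/t^2\to\infty$, the last two terms are of smaller order than the first. This proves the upper bound in Theorem 3.1(ii).

*The case $\rho>q$.* Use (4), and fix $0<k'<k$. Then $E[m(Y^*)1\{m(Y^*)\le k'\}]<q$. By (A.2) and (A.8), the set $\{i\in\mathcal R:m(Y_i)>k'\}$ meets the requirement of Step 2, except on an event of vanishing probability. Since $\mathcal B$ has the smallest possible size,
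$$E_*\bar B\le P\{m(Y^*)>k'\}+o(1).$$
Let $k'\uparrow k$. The other terms of (A.9) are $o(t)$, so $Len_\eta\le(b+o(1))Mt$. ∎

**Proof of Theorem 4.2.**

*Upper bounds.* Report $J_i\cup\{0\}$ with $\delta=q/4$ and $\beta=q/2$, or $\{0\}$ if $\mathcal E$ is empty. The preceding proof shows that this procedure is honest and has average length $O(t\epsilon)$. For connected procedures, (A.11) gives $O(t\epsilon)$ when $\rho<q$, and (A.12) gives $O(t\epsilon\sqrt{\log(1/\epsilon)})$ when $\rho=q$. When $\rho>q$, Theorem 3.1(iii) gives $L^{int}\asymp t$.

It remains to bound $L^{set}$ from below, and to bound $L^{int}$ from below when $\rho=q$.

*A change of measure.* Here $M>1/2$. For $M'$ near $M$, put $\omega'=(1-M')(1-\alpha)/\alpha$, and choose $\pi_1'$ so that (2) holds with the same $t$, and hence the same $n$. The marginal density of $X_i$ is $\pi_0'g_{M'}$, where
$$g_{M'}(x)=\phi(x)(1+\omega'e^{M'y}),\qquad y=(x^2-t^2)/2.$$
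Fix $\Delta_0>0$ with $2\Delta_0<2M-1$ and $3\Delta_0<1-M$. Let $M_1,M_2$ be within $\Delta_0$ of $M$, and put $\Delta=|M_1-M_2|$. Then
$$|g_{M_1}-g_{M_2}|\le C\Delta\,\phi(x)(1+|y|)e^{My+\Delta_0|y|},\qquad g_{M_2}\ge c\,\phi(x)\max\{1,e^{(M-\Delta_0)y}\}.$$
Use $\phi(x)=\phi(t)e^{-y}$ and $|y|\ge t\,||x|-t|/2$ to obtain
$$D:=\int\frac{(g_{M_1}-g_{M_2})^2}{g_{M_2}}\,dx\le C\Delta^2\phi(t)\int e^{-c|y|}dx\le C\Delta^2\frac{\phi(t)}t\le C\Delta^2\frac np.$$

Let $a_1,a_2$ be the two null proportions, both of which tend to one. The second moment of the likelihood ratio of one observation is
$$\frac{a_1^2}{a_2}D+2\frac{a_1}{a_2}-\frac{a_1^2}{a_2^2}\le1+CD.$$
By the Cauchy–Schwarz inequality, every possibly randomized statistic $\xi\in[0,1]$ therefore satisfies
$$(E_{M_1}\xi)^2\le e^{C_1n\Delta^2}E_{M_2}\xi. \tag{A.13}$$
The two uses of (A.13) below follow the ideas of Pratt (1961) and Brown and Low (1996), respectively. Primes denote quantities computed with $\eta'$.

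*The lower bound for sets.* Take an honest procedure, and let $|M'-M|\le n^{-1/2}$. By (A.6) at $\eta'$ and then (A.13), $\langle1-e'\rangle_\eta\ge c$.

Average this inequality over $M'$ uniformly in its range. The $N(M'x,M')$ density at $\theta$ is at most $Ce^{-(\theta-M'x)^2/2}$, and so its average is at most $C\sqrt n/|x|$. Since $\langle1\{|X|<t\}\rangle\le C\epsilon$,
$$c\le C\frac{\sqrt n}t\,Len_\eta+C\epsilon.$$
Together with $Len_\eta\ge c$, this gives $L^{int}\ge L^{set}\ge ct\epsilon$.

*The lower bound for intervals when $\rho=q$.* If $n>t^2$, then $t\epsilon\le2$ and (A.7) suffices. Suppose $n\le t^2$, so that $\epsilon\asymp n^{-1/2}$. Choose $M'=M+\Delta$ with $C_1n\Delta^2=(\log n)/20$. It is enough to show $Len_\eta\ge ct\Delta$ for every honest connected procedure. We may assume $Len_\eta\le t\Delta$.

Let $B_i'=1\{|CI_i|\ge M't/2\}$. Markov's inequality gives $\langle B'\rangle_\eta\le C\Delta$, and (A.13) gives
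$$\langle B'\rangle_{\eta'}\le Cn^{1/40}\Delta^{1/2}\le n^{-1/5}.$$
The integral in (3) is locally Lipschitz in $M$, so $|\rho'-q|\le C\Delta$. Honesty and Lemma A.3 at $\eta'$ now give $\langle(1-2\ell')_+e'\rangle_{\eta'}\le Cn^{-1/5}$. Applying (A.13) in the other direction,
$$\langle(1-2\ell')_+e'\rangle_\eta\le Cn^{1/40-1/10}\to0.$$
Lemma A.3 at $\eta$ also gives $\langle(1-2\ell)_+e\rangle_\eta\le C(\epsilon+\Delta)\to0$.

Fix $y_1>0$ so large that $\ell(y)$ and $\ell'(y)$ are at most $1/4$ for $y\ge y_1$. An interval that misses $MX_i$ has $e_i\ge1/2$, and one that misses $M'X_i$ has $e_i'\ge1/2$. Thus, under $\eta$, an expected fraction at least $P(Y^*\ge y_1)-o(1)$ of the selected indices have $|X_i|\ge t$ and an interval containing both points. Each of these intervals has length at least $t\Delta$. ∎

**Proof of Proposition 5.1.** For fixed $y>0$, (A.2) gives
$$\langle\ell\cdot(1\{\ell<\ell(y)\}-q)\rangle\to\alpha(e^{-y}-q).$$
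By monotonicity, $k_2\to\ell(\log(1/q))$. The expected fraction of sets that include zero therefore tends to $P\{Y^*\le\log(1/q)\}=b_Z$.

On $G$, the main interval has bounded length and its center diverges. An included zero is thus isolated, and the hull has length $M|X_i|+O(1)$. The remaining hulls have bounded length. Also $z_{Rq/2p}=t+o(1)$ on $G$. Off $G$, all these lengths are at most $C(1+|X_i|)$. Both length statements now follow from (A.3). ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.* 100.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

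Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* 39.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B* 73.

Campbell, H. and Gustafson, P. (2024). Defining a credible interval is not always possible with "point-null" priors. *Bayesian Anal.* 19.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

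Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.* 40.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Qiu, J. and Hwang, J. T. G. (2007). Sharp simultaneous confidence intervals for the means of selected populations with application to microarray data analysis. *Biometrics* 63.

Woody, S., Padilla, O. H. M. and Scott, J. G. (2022). Optimal post-selection inference for sparse signals: a nonparametric empirical Bayes approach. *Biometrika* 109.

Zhao, Z. (2009). Decision approach and empirical Bayes FCR-controlling interval for mixed prior model. arXiv:0901.2193.

Zhao, Z. and Hwang, J. T. G. (2012). Empirical Bayes false coverage rate controlling confidence intervals. *J. R. Stat. Soc. B* 74.

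Zhao, Z. and Sarkar, S. K. (2015). A Bayesian approach to constructing multiple confidence intervals of selected parameters with sparse signals. *Statist. Sinica* 25.
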